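# Locating Several Objects under an Arbitrary Monotone Gauge in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

We consider the location of a fixed number of objects so as to minimize a monotone gauge of their distances to $n$ demand points. The gauge is arbitrary, and is known through its values at the unit vectors and a subgradient oracle. For fixed $\varepsilon>0$, a randomized cutting method finds a $(1+\varepsilon)$-approximate solution with $n(\log n)^{O(1)}$ operations on real numbers and $(\log n)^{O(1)}$ oracle calls. The objects may be flats and spheres in fixed dimension. They may also be flats of bounded dimension in $\mathbb R^d$, with $d$ arbitrary, at the cost of a factor $d$ in the running time. Rigid polygonal shapes in the plane with a bounded number of vertices are covered too, provided that the output may enlarge them slightly. The hidden constants come from Ramsey's theorem and are very large.

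*Key words:* location of objects; global optimization; approximation schemes; monotone gauges; projective clustering

*MSC subject classification:* Primary: 90B85; secondary: 90C26, 68W25

## 1. Introduction.

Many problems in location, metrology, and data analysis ask for the position of a few extended objects, such as lines, circles, or segments, close to a given set of points. Blanquero, Carrizosa, and Hansen [4] proposed a common model, in which the distances are aggregated by a general gauge. They obtained difference of convex decompositions for many shapes and solved the model by a covering method, without a bound on its running time. They also noted how little was known about placing $r>1$ lines or segments.

Work on approximation guarantees has treated the two ingredients of that model, the objects and the gauge, separately.

In Agarwal et al. [2], the minimax location of $r$ lines in fixed dimension is approximated in near-linear time. In Har-Peled [9], the same is done for the minisum location of one circle or sphere.

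For $r$ flats of dimension $j$, the schemes of Har-Peled and Varadarajan [10] and Deshpande et al. [6] take time $n^{f(r,j,\varepsilon)}$. The usual way of reaching near-linear time is to replace the demand by a small subset that preserves the cost of every solution. This fails already for two planes in $\mathbb R^3$ (Har-Peled [8]). It works for integer points of bounded magnitude (Edwards and Varadarajan [7], Tukan et al. [15], Varadarajan and Xiao [16]). These results concern sums and maxima of individual costs.

In Abbasi et al. [1], an arbitrary monotone norm is allowed, and the running time is $f(r,\varepsilon)$ times a polynomial. There, however, the facilities are points.

In this paper we obtain near-linear time for extended objects and an arbitrary monotone gauge together. The number of objects and the accuracy are fixed. The result, Theorem 4.1, covers flats of bounded dimension in any Euclidean space, and spheres in fixed dimension. It also covers planar polygonal shapes of bounded complexity, with a small enlargement. No assumption is made on the coordinates, and the gauge need not be symmetric. Repulsive demand points, which are allowed in [4], are not treated.

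The method maintains a nonconvex set of surviving solutions. A subgradient at a poor candidate gives a random cut that almost certainly keeps the optimum. The difficulty is that such a cut may remove very little else. We show that a constant number of random survivors can be combined into new candidates whose cuts remove, on average, a constant fraction of the probability. We also give a way of drawing survivors under which this can happen only polylogarithmically often.

Several ingredients come from earlier work. Sampling demand points according to a subgradient is taken from [1]. The proof of Proposition 2.1 rests on a version of Pór's theorem on vector sequences [13], for which we include a short argument. Greedy bases and the enlargement of a subspace by badly served points, used in §3, go back to [7, 10] and to Shyamalkumar and Varadarajan [14]. We also use Clarkson's reweighting [5] and the symmetry argument of Kane et al. [11].

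Section 2 contains two combinatorial tools, and §3 studies the distance to a flat. In §4 we state the theorem and reduce it to a statement about cuts, which is proved in §5. Examples are given in §6.

## 2. Two combinatorial tools.

A *crossing point* of a finite family in $\mathbb R^m$ is a point $c$ such that $\{c\}$ is an intersection of affine hulls of subfamilies. The number of crossing points is bounded in terms of the size of the family.

**Proposition 2.1.** *Given $m$ and $\eta\in(0,1]$, there is an integer $b$ such that, for every $M$, some $N$ has the following property. For all $x_1,\ldots,x_N\in\mathbb R^m$ there are a set $J$ of $M$ indices and a crossing point $c$ of $(x_t)_{t\notin J}$ such that*

$$|\ell(c)|\le(1+\eta)\max_{t\in I}|\ell(x_t)| \tag{1}$$

*for every affine function $\ell$ and every $I\subset J$ with $|I|\ge b$.*

**Proof.** Put $v_t=(1,x_t)$. We repeatedly pass to long subsequences by Ramsey's theorem. First, we may assume that for some $D\le m+1$ any $D$ of the vectors are independent and any $D+1$ are dependent. They span a space $Y$ of dimension $D$. If $D=1$, the points coincide and the claim is clear. Otherwise we may assume that, for a suitable determinant on $Y$, all increasing $D$-tuples have positive determinant.

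Fix $0\le s\le D-2$ and an increasing $(D+2)$-tuple of indices. Let $e<f<g<k$ be its entries in positions $s+1,\ldots,s+4$. Write $[ef]$ for the determinant of $v_e,v_f$ and the $D-2$ vectors in the other positions, taken in increasing order, and similarly for the other pairs. The Plücker relation gives

$$\chi(e,f,g,k):=\frac{[eg][fk]}{[ef][gk]}=1+\frac{[ek][fg]}{[ef][gk]}>1.$$

For five middle indices $e<f<g<k<l$ and the same $D-2$ outer ones,

$$\bigl(\chi(e,f,g,k)-1\bigr)\bigl(\chi(f,g,k,l)-1\bigr)=\chi(e,f,k,l)>1.$$

Hence $\chi\le2$ cannot hold throughout a long subsequence. We may therefore assume that $\chi>2$ for every $s$ and every tuple.

Let $u_1,\ldots,u_{D-1}$ be the first vectors of the subsequence and $w_1,\ldots,w_{D-1}$ the last ones. Define

$$\varphi_s(v)=\det(u_1,\ldots,u_s,v,w_{s+1},\ldots,w_{D-1}),\qquad 0\le s\le D-1.$$

Evaluating at $u_1,u_2,\ldots$ shows that these functionals are independent, so they form a basis of $Y^*$. They are positive on the remaining, middle vectors. The inequality $\chi>2$ says that $\varphi_{s+1}/\varphi_s$ more than doubles from each middle vector to the next.

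Put $K=4m/\eta$. For a nonzero functional $\sum_s\alpha_s\varphi_s$, call a middle index $t$ *regular* if one of the terms $|\alpha_s|\varphi_s(v_t)$ exceeds $K$ times each of the others. The ratio of two nonzero terms lies in $[1/K,K]$ for at most $1+2\log_2K$ indices. Thus fewer than $b=\lceil(m+1)^2(1+2\log_2K)\rceil$ indices are irregular. At a regular index, the absolute value of the functional lies between $1-\eta/4$ and $1+\eta/4$ times its largest term.

Write the first coordinate on $Y$ as $\sum_s\gamma_s\varphi_s$. Choose a set $J$ of $M$ indices that are regular for it and have the same largest term, say the $s$th. Then $1\le(1+\eta/4)|\gamma_s|\varphi_s(v_t)$ for $t\in J$. The vector on which $\varphi_s$ equals $1/\gamma_s$ and the other basis functionals vanish has the form $(1,c)$. Their kernels are spanned by outer vectors, so $c$ is a crossing point of the required family.

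Finally, let the affine function $\ell$ correspond to $\sum_i\alpha_i\varphi_i$, which we may assume nonzero. The set $I$ contains an index $t$ regular for it, and

$$|\ell(c)|=|\alpha_s/\gamma_s|\le(1+\eta/4)|\alpha_s|\varphi_s(v_t)\le(1+\eta)|\ell(x_t)|.\qquad\square$$

By duality, (1) also holds for the norm of a vector-valued affine map $\ell$. Comparing support functions gives a second consequence: for every compact convex set $P$,

$$\ell(x_t)\in P\ \text{ for all }t\in I\quad\Longrightarrow\quad\ell(c)\in P+\eta(P-P). \tag{2}$$

**Proposition 2.2.** *Consider a rooted tree of depth at most $D$ with at most $W$ children per node. At each time $t=1,2,\ldots$ some nodes are alive. Assume that dead nodes stay dead and that every alive inner node has an alive child. At each time some alive leaves are marked, each leaf at most $\Lambda$ times in all.*

*Let $\kappa_t$ be the probability that a walk from the root, choosing uniformly among the alive children, ends at a leaf marked at time $t$. Put $\kappa_t=0$ if the root is dead. Then $\sum_t\kappa_t\le\Lambda(1+\ln W)^D$.*

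**Proof.** Define $\kappa_t(v)$ in the same way for a walk starting at $v$. For a leaf the sum is at most $\Lambda$. Order the children $v_1,v_2,\ldots$ of an inner node $v$ by decreasing lifetime. While $v_i$ is alive, at least $i$ children are alive, so $\kappa_t(v)\le\sum_i\kappa_t(v_i)/i$. Sum over $t$ and use induction on the height. $\square$

## 3. Distance to a flat.

Let $d_S$ be the Euclidean distance to $S\subset\mathbb R^d$, and let $\pi_V$ be the orthogonal projection onto an affine subspace $V$. A *ball* is a pair $(o,\tau)$ consisting of a center and a radius. A set $S$ *$\sigma$-meets* this ball if $d_S(o)\le\sigma\tau$, and *meets* it if this holds with $\sigma=1$.

A *flat* will mean a nonempty affine subspace of dimension at most a fixed number $j$. In this section all radii are positive, and no constant depends on $d$.

Consider a sequence $\phi$ of balls $(o_i,\tau_i)$, $0\le i<l$, where $l\le j+1$. Let $E_i$ be the affine hull of the first $i$ centers. A ball $(o,\tau)$ is *admissible* for $\phi$ if $l=0$, or if

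$$\tau\ge\tau_0\qquad\text{and}\qquad \frac{d_{E_i}(o)}{\tau}\le\frac{d_{E_i}(o_i)}{\tau_i}\quad(1\le i<l).$$

We call $\phi$ a *frame* if each of its balls is admissible for the preceding ones. Repetitions are allowed, and the balls of a frame are admissible for it. A frame is *complete* if $l=j+1$, and its flat is then $E_{j+1}$.

Let $\mathcal H$ be a finite nonempty set of balls admissible for an incomplete frame. We extend the frame *greedily* by a member of $\mathcal H$ maximizing $d_{E_l}(o)/\tau$, or $1/\tau$ if $l=0$. Ties are broken by a fixed order. All of $\mathcal H$ remains admissible. Starting from the empty frame and repeating, we obtain a complete frame, the *greedy frame* of $\mathcal H$. Any subset of $\mathcal H$ that contains its balls has the same greedy frame.

**Proposition 3.1.** *Let $(o,\tau)$ be admissible for a complete frame with flat $E$, and put $C=2^{j+1}\sqrt{j+1}$.*

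(i) *One has $\pi_E(o)=\sum_{i=0}^j\lambda_io_i$, with $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|\tau_i\le C\tau$.*

(ii) *If some flat $\sigma$-meets $(o,\tau)$ and all the balls of the frame, then $d_E(o)\le C\sigma\tau$.*

**Proof.** Put $(o_{j+1},\tau_{j+1})=(o,\tau)$. Orthogonalization gives

$$\frac{o_i-o_0}{\tau_i}=u_i+\sum_{1\le k<i}c_{ik}u_k,\qquad1\le i\le j+1,$$

where the $u_i$ are mutually orthogonal and $\|u_i\|=d_{E_i}(o_i)/\tau_i$. By admissibility these norms are nonincreasing, and we may take $|c_{ik}|\le1$. Since $\tau_0\le\tau_i$, induction yields

$$u_i=\sum_{k=0}^i\mu_{ik}o_k,\qquad\sum_k\mu_{ik}=0,\qquad\sum_k|\mu_{ik}|\tau_k\le2^i. \tag{3}$$

Now (i) follows from $\pi_E(o)=o_0+\tau\sum_{k=1}^jc_{j+1,k}u_k$.

In (ii), equation (3) puts each $u_i$ within $2^{j+1}\sigma$ of the direction space of the given flat. We may assume $u_{j+1}\ne0$. The squared distances from $j+1$ orthonormal vectors to a linear subspace of dimension at most $j$ sum to at least one. Hence $1\le(j+1)(2^{j+1}\sigma)^2/\|u_{j+1}\|^2$, as required. $\square$

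**Corollary 3.1.** *If every set of at most $j+2$ balls of $\mathcal H$ is $\sigma$-met by a flat, then the flat of the greedy frame of $\mathcal H$ $C\sigma$-meets all of $\mathcal H$.*

The next two results reduce this constant factor to one close to $1$.

**Proposition 3.2.** *Let $L$ be a flat and let $V_1\subset\cdots\subset V_{q+1}$ be affine subspaces. Suppose that balls $(o_i,\tau_i)$, $1\le i\le q$, and the points $z_i=\pi_L(o_i)$ satisfy*

$$\|o_i-z_i\|\le\sigma\tau_i,\quad d_{V_1}(o_i)\le C'\tau_i,\quad o_i\in V_{i+1},\quad\|o_i-\pi_{V_i}(z_i)\|>(\sigma+\eta)\tau_i,$$

*where $\eta>0$. Then $q\le(j+1)^3(C'+\sigma)^2/\eta^2$.*

**Proof.** The vectors $(1,z_i)/\tau_i$ span a space of dimension at most $j+1$. Choose among them a basis of maximal volume, indexed by $I$. By Cramer's rule, each $z_i$ is an affine combination $\sum_{k\in I}\lambda_kz_k$ with $|\lambda_k|\tau_k\le\tau_i$. Put $\Psi(V)=\sum_{k\in I}d_V(z_k)^2/\tau_k^2$, so that $\Psi(V_1)\le(j+1)(C'+\sigma)^2$.

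Since $\|o_i-\pi_{V_{i+1}}(z_i)\|\le\sigma\tau_i$, the projections of $z_i$ onto $V_i$ and $V_{i+1}$ are more than $\eta\tau_i$ apart. For some $k\in I$, those of $z_k$ are then more than $\eta\tau_k/(j+1)$ apart. By Pythagoras' theorem, $\Psi$ decreases by at least $\eta^2/(j+1)^2$ at each step. $\square$

**Proposition 3.3.** *Given $r$ and $\eta\in(0,1)$, there is a constant $q$ with the following property. Let $\Phi=(\phi_1,\ldots,\phi_r)$ be complete frames. For each affine subspace $V$ spanned by their centers and at most $q$ further points, one can list in $O(d)$ operations a constant number of tuples of flats $G=(G_1,\ldots,G_r)$, as follows.*

*Let $\sigma\le2$, and let $L_1,\ldots,L_r$ be any flats such that $L_k$ $\sigma$-meets the balls of $\phi_k$. Call a ball an* error *of $G$ if, for some $k$, it is admissible for $\phi_k$, is $\sigma$-met by $L_k$, and is not $(\sigma+\eta)$-met by $G_k$. Then each list contains a tuple, called* faithful*, such that:*

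(i) *In a faithful tuple, $G_k$ $(\sigma+\eta)$-meets the balls of $\phi_k$.*

(ii) *Start with the affine hull $V$ of the centers of $\Phi$, and repeatedly adjoin to $V$ the center of an error of its faithful tuple. At most $q$ such steps are possible.*

**Proof.** Fix $k$, write $L=L_k$, and let $(o_i,\tau_i)$, $0\le i\le j$, be the balls of $\phi_k$. Put $z_i=\pi_L(o_i)$. Take an orthonormal basis of the direction space of $L$, padded with zeros to $e_1,\ldots,e_j$. Put $z_{j+i}=z_0+\tau_0e_i$ and $(o_{j+i},\tau_{j+i})=(o_0,\tau_0)$. Then $z_i\in L$ and $\|z_i-o_i\|\le3\tau_i$ for $0\le i\le2j$.

Let $(o,\tau)$ be admissible and $\sigma$-met by $L$, and put $z=\pi_L(o)$. With the coefficients of Proposition 3.1(i), the point $\sum_{i\le j}\lambda_iz_i$ of $L$ is within $(4C+2)\tau$ of $z$, by both parts of that proposition. Expanding the difference in the $e_i$ gives

$$z=\sum_{i=0}^{2j}\lambda_i'z_i,\qquad\sum_i\lambda_i'=1,\qquad\sum_i|\lambda_i'|\tau_i\le C_1\tau, \tag{4}$$

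where $C_1$ depends only on $j$.

Put $\eta'=\eta/(2C_1(C+1))$. For each $i$, take an $\eta'\tau_i$-net of the ball of $V$ with center $o_i$ and radius $3\tau_i$. These nets have constant size and do not depend on $L$. For every choice of net points $z_0',\ldots,z_{2j}'$, list the flat of the greedy frame of the balls $(z_i',\tau_i)$. The list of tuples is the product of these lists over $k$.

For the faithful flat $G_k$, choose $z_i'$ within $\eta'\tau_i$ of $\pi_V(z_i)$. The flat $\pi_V(L)$ $\eta'$-meets all the balls $(z_i',\tau_i)$. By Corollary 3.1, $d_{G_k}(\pi_V(z_i))\le(C+1)\eta'\tau_i$. Hence (4) gives

$$d_{G_k}(o)\le\|o-\pi_V(z)\|+\eta\tau/2. \tag{5}$$

If $o\in V$, the right side is at most $(\sigma+\eta/2)\tau$, which proves (i).

For an error belonging to $k$, (5) gives $\|o-\pi_V(z)\|>(\sigma+\eta/2)\tau$. By Proposition 3.1(ii), its center is within $2C\tau$ of the initial space. Proposition 3.2 therefore bounds the number of steps belonging to $k$ by a constant depending only on $j$ and $\eta$. This proves (ii). $\square$

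A *state* for $\Phi$ will be a sequence of at most $q$ balls, together with a tuple listed for the space spanned by their centers and those of $\Phi$. It is *initial* if the sequence is empty. Its *successors* by a ball are the states obtained by appending that ball and choosing any tuple of the new list. States with $q$ balls have no successors.

## 4. The location model.

Let $a_1,\ldots,a_n\in\mathbb R^d$, $n\ge2$, be the demand points, and let $p\ge1$ be rational. Let $h$ be a *monotone gauge*: a nonnegative, convex, positively homogeneous function on $\mathbb R^n$ that is nondecreasing in each coordinate on $\mathbb R^n_+$. We study

$$\mathrm{OPT}=\min_S F(S),\qquad F(S)=h\bigl(d_S^p(a_1),\ldots,d_S^p(a_n)\bigr). \tag{6}$$

A *solution* $S$ is a union of $r$ labeled objects, in one of two settings.

- **Setting A.** The dimension $d$ is arbitrary, and the objects are flats of dimension at most $j$.
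- **Setting B.** The dimension $d$ is fixed, and each object has a prescribed type. It is a flat with a prescribed bound on its dimension, or a sphere, or, when $d=2$, a rigid copy of a given polygonal shape. Points and hyperplanes count as degenerate spheres.

A *polygonal shape* is a union $K=\bigcup_iK_i$ of convex polygons, possibly segments, with a fixed bound on the total number of vertices. Identifying $\mathbb R^2$ with $\mathbb C$, its rigid copies are the sets $\{a:za+u\in K\}$ with $|z|=1$. An *$\varepsilon$-enlarged copy* is a set

$$\Bigl\{a:\ za+u\in\bigcup_i\bigl(K_i+\varepsilon(K_i-K_i)\bigr)\Bigr\},\qquad\bigl||z|-1\bigr|\le\varepsilon.$$

A *candidate* is defined like a solution, except that polygonal objects are $\varepsilon$-enlarged copies. Without polygonal objects, candidates are solutions.

The minimum in (6) is attained. Indeed, any sequence of objects of one type has a subsequence that escapes to infinity, or one whose distance functions converge to that of an object of the same type.

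We count arithmetic operations, comparisons, uniform random draws, and extractions of real roots of polynomials of bounded degree. The values $h(e_i)$ at the unit vectors are part of the input. An oracle returns the value and a subgradient of $h$ at a given point. Constants may depend on $r,p,\varepsilon$, on $j$ in Setting A, and on $d$ and the bound on the number of vertices in Setting B.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. In both settings there is a randomized algorithm that performs $dn(\log n)^{O(1)}$ operations and $(\log n)^{O(1)}$ oracle calls, and returns with probability at least $0.9$ a candidate $S$ with*

$$F(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$

Since $(\log n)^c=O_c(n^{0.01})$, in Setting A this is a parameterized approximation scheme with running time $f(r,j,p,\varepsilon)\,dn^{1.01}$.

The theorem follows from a statement that does not mention $h$. Fix a constant $\theta\in(0,1/4)$. Let $\mathcal B$ be a family of $W\ge2$ balls, with positive radii in Setting A, and let $s\ge1$ be an integer.

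A *cut* is a list of at most $s$ balls of $\mathcal B$, with repetitions allowed. A set *$\sigma$-satisfies* the cut if it $\sigma$-meets at least $\theta s$ of its entries, and *satisfies* it if this holds with $\sigma=1$. A *cutting rule* assigns to each candidate $S$ a cut, possibly empty, none of whose entries is $(1+\theta)$-met by $S$.

**Proposition 4.1.** *There is a randomized algorithm that, for any cutting rule, consults the rule at most $(2s\log_2W)^{O(1)}$ times and performs $dW(2s\log_2W)^{O(1)}$ other operations. With probability at least $0.99$, no solution satisfies all the cuts obtained.*

This is proved in §5.

**Proof of Theorem 4.1.** Coordinates with $h(e_i)=0$ have no effect on $h$ in $\mathbb R^n_+$ and are dropped. Put $\rho_i(S)=h(e_i)d_S^p(a_i)$. Rescale the coordinates of $h$ so that $F(S)=h(\rho(S))$ and

$$\max_iy_i\le h(y)\le\sum_iy_i\qquad(y\ge0).$$

By monotonicity, the positive part $w$ of a subgradient at $y\ge0$ satisfies

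$$\langle w,y\rangle=h(y),\qquad\langle w,y'\rangle\le h(y')\ \ (y'\ge0),\qquad0\le w_i\le1. \tag{7}$$

Let $\beta(i,\lambda)$ be the ball centered at $a_i$ that $S$ meets exactly when $\rho_i(S)\le\lambda$. Put $g=(1+\theta)^p$, and choose $\theta$ so that $g^3/(1-2\theta)\le1+\varepsilon$.

*Step 1: the order of magnitude of the optimum.* For a set $I$ of indices, let $\lambda(I)=\min_S\max_{i\in I}\rho_i(S)$, which is at most OPT. In $d\,(2|I|)^{O(1)}$ operations we can find a solution $S_I$ with

$$\lambda_I:=\max_{i\in I}\rho_i(S_I)\le C_2\lambda(I),$$

where $C_2\ge1$ is constant. In Setting A, try all tuples of flats spanned by points of $I$, and apply Corollary 3.1 to the points served by each optimal flat. In Setting B this is a semialgebraic problem in a fixed number of variables, which can be solved exactly in polynomial time [3, Chapters 13 and 14].

There are only $n^{O(1)}$ possible sets $\{i:\rho_i(S_I)>\lambda_I\}$ of *violators*. In Setting A each is determined by a bounded number of demand points. In Setting B each is determined by a sign condition on $O(n)$ polynomials of bounded degree in a fixed number of variables.

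Let $Q$ bound the number of consultations in Proposition 4.1 for $s=1$ and $W=n$. Give each index weight one, and repeat the following $T=\lceil3Q\ln n\rceil$ times. Draw a sample $I$ of size $O(Q\log n)$ according to the weights, compute $S_I$, and double the weights of its violators.

The violators avoid $I$. By a union bound, with probability at least $0.99$ they carry at most a fraction $1/(3Q)$ of the weight in every repetition. Assume this, and let $\bar\lambda$ be the largest $\lambda_I$ found. We claim that

$$\lambda(I')\le\bar\lambda\qquad\text{whenever }|I'|\le Q. \tag{8}$$

Otherwise every repetition doubles a weight in $I'$. This gives $2^{T/Q}\le ne^{T/(3Q)}$, which is false.

Now apply Proposition 4.1 to the balls $\beta(i,\bar\lambda)$, with $s=1$. Let the rule return one ball with $\rho_i(S)>g\bar\lambda$ if there is one, and the empty cut otherwise. By (8), the cuts obtained can be unsatisfiable only if one of them is empty. With probability at least $0.99$ we thus find a candidate $S^0$ with $\max_i\rho_i(S^0)\le g\bar\lambda$.

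This application is not available in Setting A if $\bar\lambda=0$. In that case the same argument, at every positive level, shows that $\mathrm{OPT}=0$. We find an exact solution by starting with $r$ empty flats and repeatedly branching on which flat is extended through an uncovered point. This search has depth at most $r(j+1)$.

We are done if $\bar\lambda=0$ or $\mathrm{OPT}\ge ng\bar\lambda$. Putting $\lambda=\bar\lambda/C_2$, we may therefore assume in the analysis that $0<\lambda\le\mathrm{OPT}<ng\bar\lambda$.

*Step 2: cuts from subgradients.* Take the levels $\lambda_0,g\lambda_0,g^2\lambda_0,\ldots$, from $\lambda_0=\theta\lambda/n$ up to the first one exceeding $ng\bar\lambda$. Let $\mathcal B$ consist of the $O(n\log n)$ balls $\beta(i,\cdot)$ at these levels.

Given a candidate $S$, let $y=\rho(S)$. If $h(y)=0$, return the empty cut. Otherwise take $w$ as in (7), and draw $s$ indices independently with probabilities $w_iy_i/h(y)$. For each index $i$ drawn, let $l_i$ be the largest level with $gl_i<y_i$. If it exists, put $\beta(i,l_i)$ in the cut. We repeat the same answer if a candidate is presented again. Conditionally on the draws, this is a cutting rule.

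Fix an optimal solution $S^*$. Call $i$ *favorable* if $l_i$ exists and $\rho_i(S^*)\le l_i$. Since $\rho_i(S^*)$ is below the top level, every unfavorable index satisfies $y_i\le g^2\rho_i(S^*)+g\lambda_0$. By (7),

$$\sum_{i\text{ unfavorable}}w_iy_i\le g^2\,\mathrm{OPT}+g\theta\lambda\le g^3\,\mathrm{OPT}.$$

If $F(S)>(1+\varepsilon)\mathrm{OPT}$, each draw is therefore favorable with probability at least $2\theta$. By Chernoff's bound, $S^*$ fails to satisfy the cut with probability at most $e^{-\theta s/4}$.

Take $s$ to be a sufficiently large constant multiple of $\log n$, and run the algorithm of Proposition 4.1. With probability at least $0.99$, $S^*$ satisfies the cuts of all presented candidates that cost more than $(1+\varepsilon)\mathrm{OPT}$. With probability at least $0.99$, it does not satisfy all the cuts. When both events occur, some presented candidate has the required cost.

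Return the best candidate seen, including $S^0$. Each consultation takes one oracle call and $O(dn+s\log n)$ operations. The total failure probability is at most $0.04$. $\square$

## 5. Obtaining the cuts.

The algorithm works in rounds, each of which appends cuts to a list. In each setting we shall give constants $\sigma\ge1$ and $N\ge2$ and the following two devices.

**(T)** *A tree* of constant depth with $O(W)$ children per node. In each round every node is alive or dead. Dead nodes stay dead, and an alive inner node has an alive child. The root is alive if some solution satisfies all current cuts.

Each alive leaf carries a *trial solution*. For each leaf, there are at most $(2s)^{O(1)}$ rounds in which its trial solution fails to $\sigma$-satisfy a cut added in that round. Testing a node, or computing a trial solution, takes a number of operations bounded by $d$ times a polynomial in $s$ and the numbers of cuts and rounds.

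**(E)** *An exploration procedure.* Given an unordered family of $N-1$ solutions, it deterministically presents $(2s)^{O(1)}$ candidates to the cutting rule, using $dW(2s)^{O(1)}$ operations. Among any $N$ solutions, there is one that fails to $\sigma$-satisfy some cut obtained by exploring the other $N-1$.

**Proof of Proposition 4.1, given (T) and (E).** While the root is alive, draw $N-1$ independent trial solutions by the walk of Proposition 2.2. Explore them and append the resulting cuts. Mark the alive leaves whose trial solutions fail to $\sigma$-satisfy one of these cuts.

Imagine an $N$th independent draw. By (E) and symmetry, it ends at a marked leaf with probability at least $1/N$. Thus, in every round performed, the conditional expectation of $\kappa_t$ is at least $1/N$. On the other hand, Proposition 2.2 gives $\sum_t\kappa_t\le(2s\log_2W)^{O(1)}$ in every run.

The expected number of rounds is at most $N$ times this bound. Stop after $100$ times as many rounds. By Markov's inequality the root is then dead with probability at least $0.99$. Each walk tests only $O(W)$ nodes, which gives the bound on the operations. $\square$

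### 5.1. Flats, spheres, and polygonal shapes in fixed dimension.

To a finite family of objects of one type we associate a list of *derived objects*, specified in the next proof. The list is computed in time bounded in terms of the size of the family, and it can only grow when the family grows. Derived polygonal objects are $\varepsilon$-enlarged copies.

**Proposition 5.1.** *Fix $d$, a type, and $\theta>0$. There is an integer $b$ such that, for every $M$, some $N$ has the following property. For any objects $S_1,\ldots,S_N$ of this type, there are a set $J$ of $M$ indices and an object derived from $(S_t)_{t\notin J}$ that $(1+\theta)$-meets every ball met by at least $b$ of the objects $(S_t)_{t\in J}$.*

**Proof.** Let $\eta$ be sufficiently small. Let $b'$ be the constant of Proposition 2.1, taken large enough for all parameter spaces below. We may assume that $M$ is large.

*Flats.* Fix finitely many linear subspaces $U$ such that every flat is the graph of an $\eta$-Lipschitz affine map $U\to U^\perp$ for one of them. Pass to a subfamily with the same $U$. Derived flats are graphs of crossing points of these affine maps.

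The vertical distance from a point to a graph is the norm of an affine function of the map. It is never less than the Euclidean distance, and for the given flats it is at most $1+\eta$ times that distance. So (1) proves the claim with the factor $(1+\eta)^2$.

*Polygonal shapes.* Pass to a subfamily in which all rotations $z_t$ are within $\eta$ of one unit complex number. Apply Proposition 2.1 to the pairs $(z_t,u_t)$. The crossing point $(z,u)$ satisfies $||z|-1|\le2\eta\le\varepsilon$. Derived objects are the enlarged copies given by such crossing points.

If the shape has $l$ pieces and $lb'$ copies meet $(o,\tau)$, then $b'$ of them do so with the same piece $K_i$. For these, $z_to+u_t\in K_i+\tau\mathbb D$, where $\mathbb D$ is the unit disk. By (2),

$$zo+u\in K_i+\eta(K_i-K_i)+(1+2\eta)\tau\mathbb D.$$

The enlarged copy is therefore within $(1+2\eta)\tau/(1-2\eta)$ of $o$.

*Spheres.* If many members are points, or many are hyperplanes, use the result for flats of that dimension. Otherwise pass to spheres with centers $c_t$ and radii $R_t>0$, and put

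$$P_t(x)=\frac{\|x-c_t\|^2-R_t^2}{2R_t}.$$

On the polynomials $P(x)=\alpha\|x\|^2/2+\langle v,x\rangle+\gamma$, define

$$[P,P']=\langle v,v'\rangle-\alpha\gamma'-\alpha'\gamma,\qquad\ell_{o,\tau}(P)=P(o)-\alpha\tau^2/2.$$

Direct computation gives

$$[P,P_t]=-\frac{\ell_{c_t,R_t}(P)}{R_t},\qquad[P_t,P_{t'}]=\frac{R_t^2+R_{t'}^2-\|c_t-c_{t'}\|^2}{2R_tR_{t'}}. \tag{9}$$

If $[P,P]=1$, then either $\pm P$ is the polynomial of a sphere, or $P$ is affine with unit gradient. For a sphere of radius $R$ whose center is at distance $e$ from $o$, one has $\ell_{o,\tau}(P)=(e^2-R^2-\tau^2)/(2R)$. Two facts follow.

(a) If the $t$th sphere meets $(o,\tau)$, then either $|\ell_{o,\tau}(P_t)|\le\tau$ or $\|o-c_t\|+R_t<\tau$.

(b) If $[P,P]=1$ and $|\ell_{o,\tau}(P)|\le k\tau$ with $k\ge1$, then the zero set of $P$ is within $(k+\sqrt{k^2-1})\tau$ of $o$. For a sphere this follows from $(R-k\tau)^2-(k^2-1)\tau^2\le e^2\le(R+k\tau)^2$, and for a hyperplane it is immediate.

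The further derived objects are the crossing points of the centers, and the zero sets of those crossing points $P$ of the $P_t$ that have $[P,P]>0$. By Ramsey's theorem we may assume that one of the following two cases holds for all distinct $t,t'$.

*Case 1: $|[P_t,P_{t'}]|>2(1+1/\eta)^2$.* Suppose that two spheres, with radii $R\le R'$, meet $(o,\tau)$. The distance between their centers differs from $R'$ by at most $R+2\tau$. By (9), the absolute value of their product is at most $2(1+\tau/R)^2$. Hence $R<\eta\tau$.

So if $b'+1$ spheres meet the ball, $b'$ of them have centers within $(1+\eta)\tau$ of $o$. Proposition 2.1, applied to the centers, gives a point within $(1+\eta)^2\tau$ of $o$.

*Case 2: all $[P_t,P_{t'}]$ are within $\eta$ of one number $\xi$.* Any $(d+4)\times(d+4)$ matrix $([P_t,P_{t'}]-\xi)$ has rank at most $d+3$, so it is not strictly diagonally dominant. Thus $|1-\xi|\le(d+3)\eta$, and all products, including those with $t=t'$, are $1+O(\eta)$.

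Let $P$ and $J$ be given by Proposition 2.1 for the polynomials $P_t$. Applying (1) to $[\,\cdot\,,P_t]-1$, and then to $[P,\,\cdot\,]-1$, gives

$$[P,P_t]=1+O(\eta)\quad(t\in J),\qquad[P,P]=1+O(\eta).$$

Normalize $P$ so that $[P,P]=1$, and suppose that $b'$ spheres of $J$ meet $(o,\tau)$. If all satisfy the first alternative of (a), then (1) and (b) put the zero set of $P$ within $(1+O(\sqrt\eta))\tau$ of $o$. If the $t$th satisfies the second, then (9) and (b) put it within $(1+O(\sqrt\eta))R_t$ of $c_t$, and the same conclusion follows. $\square$

**Proposition 5.2.** *The devices (T) and (E) exist in Setting B, with $\sigma=1$.*

**Proof.** *Exploration.* Present all unions whose $k$th object is derived from the $k$th objects of the given solutions, for $k=1,\ldots,r$.

Let $b$ serve for all types, and take $N$ large. Applying Proposition 5.1 successively for $k=1,\ldots,r$ gives a set $J$ with $|J|>rb/\theta$ and a candidate $S$ derived from the solutions outside $J$. Each entry of the cut of $S$ is met by fewer than $rb$ solutions of $J$. Some solution of $J$ therefore meets fewer than $\theta s$ entries. Exploring the other $N-1$ solutions presents $S$, so (E) holds.

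*Tree.* Parametrize the solutions by a fixed closed semialgebraic set $X$, using orthonormal bases for flats and a discrete coordinate for the different cases of a type. Meeting a given ball is a closed condition on $X$. By the Tarski–Seidenberg theorem, it depends only on the signs of a constant number of polynomials of bounded degree. Let $\mathcal G$ be the $O(W)$ polynomials arising from $\mathcal B$. Let $\Omega\subset X$ be the closed set of solutions satisfying the current cuts.

We use the following fact [3, Chapter 13]. For polynomials of bounded degree in a fixed number of variables, one can compute in polynomial time a point in each connected component of each realizable sign condition.

The inner nodes are the linearly independent sequences $v$ in $\mathcal G$, ordered by extension. Their length is bounded. Let $Z(v)$ be the common zero set of $v$ in $X$. Attach to $v$, as leaves, a constant number of points of $Z(v)$, at least one in each connected component. These points are the trial solutions. An inner node is alive if $Z(v)$ meets $\Omega$, and a leaf is alive if it belongs to $\Omega$.

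It remains to show that an alive inner node $v$ has an alive child. Take a component $Z$ of $Z(v)$ that meets $\Omega$. If $Z\subset\Omega$, a leaf is alive. Otherwise, by connectedness, some $x\in Z\cap\Omega$ is a limit of points of $Z\setminus\Omega$. Some polynomial of $\mathcal G$ then vanishes at $x$ but not identically on $Z$. It is independent of $v$, and appending it gives an alive child. $\square$

### 5.2. Flats in arbitrary dimension.

We first need a counterpart of Proposition 5.1 whose constants do not depend on $d$.

**Proposition 5.3.** *There are constants $b_0,C_3$, depending only on $j$, such that for every $M$ some $N=N(j,M)$ has the following property. Any $N$ flats in any $\mathbb R^d$ include $M$ flats such that any $j+2$ balls, each met by at least $b_0$ of these $M$, are $C_3$-met by a common flat.*

**Proof.** Apply Proposition 5.1 to flats in dimension $m=(j+1)(j+2)$, with $\theta=1$. Let $b_0$ be its constant, and let $N_0$ correspond to $M_0=(j+2)b_0$.

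Given $N_0$ flats in $\mathbb R^d$, there is a linear map $\Gamma:\mathbb R^d\to\mathbb R^m$ such that

$$\|u\|\le\|\Gamma u\|\le\Delta\|u\|$$

on the direction space of the affine hull of any $j+2$ of them, with $\Delta$ depending only on $j$. Indeed, these are boundedly many spaces of dimension less than $m$. The restriction of a standard Gaussian matrix to each is again standard Gaussian, and almost surely injective. A union bound and a rescaling give $\Gamma$.

Proposition 5.1 selects $M_0$ of the image flats and a flat $L\subset\mathbb R^m$. Consider $j+2$ balls $(o_i,\tau_i)$, each met by $b_0$ of the selected original flats. Choose $z_i$ in the $i$th ball and on one of these flats. Then $b_0$ selected images pass within $2\Delta\tau_i$ of $\Gamma z_i$, so $d_L(\Gamma z_i)\le4\Delta\tau_i$.

Let $Z$ be the affine hull of the $z_i$. Project $L$ onto $\Gamma Z$ and pull it back to $Z$. The resulting flat is within $4\Delta\tau_i$ of $z_i$. The selected $M_0$ flats thus have the required property, with $C_3=4\Delta+1$.

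Every $N_0$ flats contain such an $M_0$-subfamily. By Ramsey's theorem, a sufficiently large family has an arbitrarily large subfamily all of whose $M_0$-subfamilies have the property. This suffices, because $b_0$ flats for each of $j+2$ balls make at most $M_0$ flats. $\square$

**Proposition 5.4.** *Given $r,j$ and $\eta,\delta\in(0,1)$, there is $N$ with the following property. Let $\mathcal B$ be a finite family of balls with positive radii, and let $(L_{t1},\ldots,L_{tr})$, $1\le t\le N$, be tuples of flats in any $\mathbb R^d$. Then there are an index set $J$, an integer $b$ with $1\le b\le\delta|J|$, and flats $L_1,\ldots,L_r$ such that each $L_k$ $(1+\eta)$-meets every ball of $\mathcal B$ that is met by $L_{tk}$ for at least $b$ indices $t\in J$.*

**Proof.** Apply Proposition 5.3 successively for $k=1,\ldots,r$, obtaining an index set $J_0$ as large as we wish. Call a ball of $\mathcal B$ *popular* if, for some $k$, it is met by $b_0$ of the flats $(L_{tk})_{t\in J_0}$. By Corollary 3.1, there is an affine subspace $V_0$ of dimension less than $r(j+1)$ that $CC_3$-meets all popular balls.

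Put $\eta'=\eta/3$. Let $q'$ be an integer at least the bound of Proposition 3.2 for $\sigma=1$, $C'=CC_3$, and $\eta'$. We perform at most $rq'+1$ stages, each adding one point to the subspace. All dimensions are therefore bounded. Let $b_1$ be a constant of Proposition 5.1 for flats in these dimensions, with accuracy $\eta'$.

At stage $i$ we have $J_i$ and $V_i$. Apply Proposition 5.1 within $V_i$ to the flats $\pi_{V_i}(L_{tk})$, successively for each $k$. We get a large set $J\subset J_i$ and flats $L_k\subset V_i$. If $b_1$ of the $k$th projections from $J$ $(1+\eta')$-meet a ball of $\mathbb R^d$, then $L_k$ $(1+\eta')^2$-meets it. This holds also for centers outside $V_i$, by Pythagoras' theorem.

Put $b=\lfloor\delta|J|\rfloor$. If the conclusion holds for these data, stop. Otherwise, for some $k$, a ball is met by $b$ of the flats $(L_{tk})_{t\in J}$ but is not $(1+\eta)$-met by $L_k$. Let $J_{i+1}$ consist of those $t\in J$ for which $L_{tk}$ meets this ball while its projection does not $(1+\eta')$-meet it. Then $|J_{i+1}|\ge b-b_1$. Obtain $V_{i+1}$ by adjoining the center of the ball to $V_i$.

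Choosing the sizes backward from the last stage, we ensure that $b\ge b_0$ at every stage and that the last set is nonempty. All the balls used are then popular. If the process never stops, some $k$ occurs in more than $q'$ stages. For $t$ in the last set, these stages contradict Proposition 3.2 for the flat $L_{tk}$. $\square$

**Proposition 5.5.** *The devices (T) and (E) exist in Setting A.*

**Proof.** Put $D=r(j+1)$. Choose $\eta>0$ so small that

$$\sigma=1+(D+1)\eta\qquad\text{satisfies}\qquad(1+\eta)\sigma+\eta\le1+\theta.$$

We use the states of §3 for this $\eta$. Fix a ball $\beta^\circ\in\mathcal B$.

*Exploration.* For every subfamily $J$ of the given solutions and every $1\le b\le N$, do the following. Let $\mathcal H_k$ be the set of balls of $\mathcal B$ that are $\sigma$-met by the $k$th flat of at least $b$ members of $J$. Let $\phi_k$ be its greedy frame, or that of $\{\beta^\circ\}$ if $\mathcal H_k$ is empty. Present the tuples of all initial states for $\Phi=(\phi_1,\ldots,\phi_r)$. After presenting a state, present recursively all its successors by the entries of its cut. This makes $O(s^q)$ consultations.

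Consider now $N$ solutions. Apply Proposition 5.4 to the balls dilated by $\sigma$, with $\delta(D+r/\theta)<1$. We obtain $J$, $b$, and flats $L_k$ that $\sigma'$-meet all of $\mathcal H_k$, where $\sigma'=(1+\eta)\sigma$. If $\mathcal H_k$ is empty, replace $L_k$ by the center of $\beta^\circ$.

Follow the states that are faithful for these flats and $\sigma'$. If the cut of such a state contains a ball of some $\mathcal H_k$, that ball is an error, because $\sigma'+\eta\le1+\theta$. We then pass to the faithful successor by that ball. By Proposition 3.3 we reach a cut with no entry in any $\mathcal H_k$. Each entry is $\sigma$-met by fewer than $rb$ members of $J$, so at most $rb/\theta$ members $\sigma$-satisfy this cut.

For each frame ball in a nonempty $\mathcal H_k$, reserve $b$ members of $J$ that witness its membership. At most $Db$ members are reserved. Since $Db+rb/\theta<|J|$, some unreserved member $t$ fails to $\sigma$-satisfy the cut. Removing $t$ from $J$ shrinks the sets $\mathcal H_k$ but keeps their frame balls, so the greedy frames do not change. Exploring the other $N-1$ solutions therefore produces the same cut. This proves (E).

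*Tree.* The nodes are tuples $\Phi=(\phi_1,\ldots,\phi_r)$ of frames from $\mathcal B$. At the root all frames are empty. A child extends the first incomplete frame by one ball. The leaves have depth $D$.

Call a tuple of flats $(L_1,\ldots,L_r)$ *$\alpha$-feasible for $\Phi$* if two conditions hold:

1. Each $L_k$ $\alpha$-meets the balls of $\phi_k$.
2. Every current cut has at least $\theta s$ entries that, for some $k$, are admissible for $\phi_k$ and $\alpha$-met by $L_k$.

Feasibility for a node implies feasibility for its ancestors. Conversely, an inner node with an $\alpha$-feasible tuple has a child with one. To see this, let $\phi_k$ be the frame to extend. Extend it greedily from the set consisting of its own balls and the admissible cut entries $\alpha$-met by $L_k$. If this set is empty, $L_k$ contributes nothing, and we use $\beta^\circ$ and replace $L_k$ by its center. Thus a feasible node has a feasible *local completion*, meaning a leaf below it whose added balls come from the cuts, from $\Phi$, or from $\{\beta^\circ\}$.

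For a leaf $\Phi$ and $\alpha\le2$, define the following search, starting from the initial states. Keep a state if its tuple is $(\alpha+\eta)$-feasible. Discard it if condition 1 fails. Otherwise replace it by its successors by all entries of the first cut for which condition 2 fails.

Cuts are only appended to the list, so a state that has been replaced is always replaced in the same way. Over all rounds, the search therefore involves $O(s^q)$ states.

If an $\alpha$-feasible tuple exists, the search keeps some state. Indeed, faithful states pass condition 1, and any cut that one of them fails contains an error. Proposition 3.3(ii) then applies.

Put $\alpha_i=1+i\eta$. A node of depth $i$ *passes* in a round if the search with $\alpha=\alpha_i$ keeps a state for one of its local completions. It is *alive* if it has passed in every round so far. The number of local completions is polynomial in the number of cut entries, so this test has the required cost. We have two implications:

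- If the node has an $\alpha_i$-feasible tuple, then it had one in all earlier rounds, so it is alive.
- If the node is alive, then it has an $\alpha_{i+1}$-feasible tuple.

The first shows that the root is alive while some solution satisfies all cuts. Together they show that an alive inner node has an alive child.

Finally, the trial solution of an alive leaf is the tuple of the first state kept by its search. It is $\sigma$-feasible. If it fails to $\sigma$-satisfy a new cut, that state is never kept again. This happens $O(s^q)$ times for each leaf, which proves (T). $\square$

This completes the proofs of Proposition 4.1 and Theorem 4.1.

## 6. Examples.

**Example 6.1.** Let $U\subset\mathbb R^n_+$ be a compact set of demand scenarios, and consider

$$\min_S\ \max_{w\in U}\ \sum_{i=1}^nw_i\,d_S(a_i),$$

where $S$ is a union of $r$ lines or circles in the plane, or of $r$ flats of dimension $j$ in $\mathbb R^d$. This includes the minisum, minimax, and cent-dian criteria, convex ordered medians, and the largest average distance over any collection of groups of users. Given the numbers $\max_{w\in U}w_i$, Theorem 4.1 needs only polylogarithmically many linear optimizations over $U$, even when $U$ is infinite.

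**Example 6.2.** Consider the location of $r$ segments of prescribed lengths, as suggested in [4, §5.4]. For any monotone gauge, Theorem 4.1 returns $r$ segments, each at most $(1+2\varepsilon)/(1-\varepsilon)$ times its prescribed length. Their cost is at most $1+\varepsilon$ times the optimum for the original lengths, however small that optimum is compared with the segments.

Some dependence on $r$ beyond a polynomial is to be expected, since deciding whether $r$ lines cover a planar point set is NP-complete (Megiddo and Tamir [12]). The constants obtained here are far larger than this obstruction suggests, and we make no claim of practical efficiency.
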